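# UNIVERSALITY AND UNDECIDABILITY OF OPTIMAL REPAIR UNDER CUMULATIVE DAMAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system accumulates independent, identically distributed damage and fails at a fixed level. At each inspection it may be left alone, replaced, or repaired to any better state. Removing $x$ units of damage costs $K+bx+f(x)$. Fix any strictly convex or strictly concave $f$. We show that, by a choice of the damage law and four cost constants, this model reproduces *every* finite discounted Markov decision process exactly, using polynomially many damage levels. This holds under the average cost criterion and under discount factors close enough to one, and the optimal policy is a control limit rule whose limit is known in advance. For continuous damage, $f(x)=x^2$, and damage laws made of finitely many atoms and a piecewise linear density, we show that it is *undecidable* whether a given control limit rule is optimal. Both results concern exact optimality.

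Key Words: degree of repair, cumulative damage, control limit rule, policy iteration, undecidability

## 1. INTRODUCTION

Maintenance theory owes much of its usefulness to structural theorems. When a Markovian system can only be kept or replaced, monotonicity conditions reduce the optimal policy to a single number, the control limit. Derman [2] proved this for finitely many states, Ross [14] for a continuum of states, and Taylor [17] for additive damage.

Douer and Yechiali [3] admitted repairs from any state to any better one. They gave conditions under which a *generalized* control limit rule is optimal: intervene exactly when the state has reached some limit. They valued this form because it narrows the search for an optimal policy, and they solved their example by Howard's algorithm. Their theorem says *when* to repair, and leaves open *how far*. Structural results for other models of partial repair were obtained by Stadje and Zuckerman [16] and by Kurt and Kharoufeh [8]. Inventory theory suggests that a simple answer should exist when damage is additive and the cost depends only on the amount removed. There, a set-up cost plus a linear cost leads to a single target level (Scarf [15]), and concave costs are tractable for a restricted class of distributions (Porteus [13]).

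In this paper we show that in general there is no simple answer. We take one fully observed unit with i.i.d. damage, no operating cost, and repair cost $K+bx+f(x)$.

For discrete damage and any fixed strictly convex or strictly concave $f$, we embed every finite discounted Markov decision process (MDP) in this model. The criterion is the average cost, or the discounted cost with a factor close enough to one. The embedding preserves optimal actions, costs up to an affine map, and the iterations of Howard's algorithm. Thus the problem that remains once the control limit is known is the general problem of dynamic programming. For quadratic $f$ it is P-complete, and Howard's algorithm can need $2^{N^{\Omega(1)}}$ iterations on $N$ states.

For continuous damage and quadratic $f$, no algorithm decides whether a given control limit rule is optimal. This holds for the average cost and for every rational discount factor. The damage law has finitely many atoms and a piecewise linear density, and all data are rational.

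The closest earlier results concern less restricted problems. Papadimitriou and Tsitsiklis [11] proved that general MDPs are P-complete. Lower bounds for Howard's algorithm on specially designed transition graphs are due to Fearnley [4], Hollanders et al. [7] and, for deterministic transitions, Zhong and Ye [19]. Halman et al. [6] proved hardness of a finite-horizon inventory problem with demands written in binary. Madani et al. [9] proved undecidability when the state is hidden from the controller. We know of no earlier universality or undecidability theorem for a stationary, fully observed, single-unit maintenance model.

Two of the ideas we use are borrowed. Choosing the value function first and fitting the data to it is the method of Boldrin and Montrucchio [1], who could design a payoff function of two variables. Here the cost curve is fixed, and the fitting is done with one probability distribution. Storing a tape in the digits of a real number is familiar from Moore [10].

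Section 2 treats discrete damage and examines the role of the set-up cost. Section 3 treats continuous damage.

## 2. DISCRETE STATE-SPACE

### The Model

At times $t=0,1,\ldots$ the system is found in one of the states $0,1,\ldots,N$, where $0$ is new and $N$ is failed. At a state $i<N$ the controller may do nothing at no cost, repair to any $k<i$ at cost $c(i-k)$, or replace at cost $R$. At state $N$ replacement is compulsory and costs $R+F$. Actions are instantaneous, and the state just after an action is its *target*. From target $k$ the system incurs an operating cost $r_k$ and moves to $j$ with probability $p_{kj}$.

A value $0<\alpha<1$ is a discount factor. The value $\alpha=1$ stands for the long-run average cost, and in that case we require $p_{kN}>0$ for all $k$. The optimality equations

$$W(k)=r_k-g+\alpha\sum_j p_{kj}V(j),\tag{2.1}$$

$$V(i)=\min_{\text{actions at } i}\{\text{cost}+W(\text{target})\}\tag{2.2}$$

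determine $V$ up to an additive constant. The minimal cost is $V(i)+g/(1-\alpha)$ if $\alpha<1$, and $g$ if $\alpha=1$. In this section a stationary rule is called *optimal* if it attains the minimum in (2.2) at every state.

Howard's algorithm evaluates a rule by solving (2.1)–(2.2) with that rule's actions in place of the minimum. At each state it then selects an action minimizing the *test quantity*, $\text{cost}+W(\text{target})$, and keeps the current action when possible.

### Conditions

The systems we construct are of the following special kind.

**Condition 2.1** (cumulative damage). From target $k$ the next state is $\min(k+D,N)$, where the damages $D\ge0$ of different periods are i.i.d.

**Condition 2.2.** There is no operating cost, and $c(x)=K+bx+f(x)$ for $x>0$. The constants $K,b,R,F$ are positive, and $c$ is positive and increasing for $0<x\le N$.

Such a system satisfies the four standing conditions of [3, Section 2] on costs and on increasing failure rate, with $c_{i0}=\min\{c(i),R\}$.

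### A Universality Theorem

Let $\mathcal M$ be a finite MDP with discount factor $0<\gamma<1$, initial distribution $\mu$, and $m$ actions in all. Each action $a$ belongs to one state, costs $\kappa_a$, and leads to state $s$ with probability $p(s\mid a)$. After an affine change of costs, $0\le\kappa_a\le1$. We assume that every state has positive probability under $\mu$ or under some action. For a deterministic stationary policy $\pi$, let $J_\pi(s)$ be its cost from $s$ and $J_\pi$ its cost from $\mu$.

**Theorem 2.1.** *Let $f$ be strictly convex or strictly concave on the positive integers. Put $L=2(m+2)^4+4$, and let $0<\alpha\le1$ satisfy $\alpha^L>\gamma$. Without solving $\mathcal M$, one can construct a system satisfying Conditions 2.1 and 2.2 with $N=O(m^{14})$, levels $i^*<n$, and a rule $\hat\pi$ for each policy $\pi$, with the following properties.*

*(i) Every $\hat\pi$ does nothing below $i^*$, repairs on $[i^*,n)$, and replaces from $n$ on. Its repair target is monotone in the state.*

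*(ii) Each state $s$ of $\mathcal M$ is represented by one or more states of the system. At each of them the actions of $s$ correspond one-to-one to certain targets, and $\hat\pi$ uses the target of $\pi(s)$. At all other states the rules $\hat\pi$ coincide. A rule is optimal if and only if it agrees with them at these other states and uses the target of an optimal action of $\mathcal M$ at every representing state.*

*(iii) The cost of $\hat\pi$ for a new system is $A+A'J_\pi$, where $A$ and $A'>0$ are explicit and do not depend on $\pi$.*

*(iv) If $\pi_0,\pi_1,\ldots$ is a run of Howard's algorithm on $\mathcal M$, then $\hat\pi_0,\hat\pi_1,\ldots$ is a run on the system.*

We first need two lemmas and a proposition. The first lemma says that a curved cost can support any monotone assignment of targets.

**Lemma 2.1.** *For $i^*\le i<n$ let $T_i$ be a nonempty subset of $\{0,\ldots,i^*-1\}$. Suppose that $f$ is strictly convex and $\max T_i\le\min T_{i+1}$ for all $i$, or that $f$ is strictly concave and $\min T_i\ge\max T_{i+1}$ for all $i$. Then there is a function $w_0$ such that, for each $i$, the minimizers of $f(i-k)+w_0(k)$ over $0\le k<i^*$ are exactly the elements of $T_i$.*

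**Proof:** Let $f$ be convex. List the union of the sets as $k_1<k_2<\cdots$. The function $\phi_p(i)=f(i-k_p)-f(i-k_{p+1})$ is strictly increasing. Let $i'$ be the last index whose set contains $k_p$, and $i''$ the first whose set contains $k_{p+1}$. Put $w_0(k_1)=0$ and

$$w_0(k_{p+1})-w_0(k_p)=\tfrac12[\phi_p(i')+\phi_p(i'')].$$

When $k$ passes from $k_p$ to $k_{p+1}$, the quantity $f(i-k)+w_0(k)$ changes by $\frac12[\phi_p(i')+\phi_p(i'')]-\phi_p(i)$.

If $k_{p+1}\le\min T_i$, then $i>i'$ and $i\ge i''$, so the change is negative. If $k_p\ge\max T_i$, then $i\le i'$ and $i<i''$, so it is positive. In the remaining case $i'=i''=i$ and it is zero.

It remains to give $w_0$ a large value at every unlisted $k$. For concave $f$, reverse the order of the indices $i$. Q.E.D.

The second lemma fits the damage law to a prescribed value function. The damage will be a mixture of *wear* $Z$ and a large *shock* $S$. The lemma applies also when the states are real numbers.

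**Lemma 2.2.** *Let $0<\beta<\alpha$, $\eta=1-\beta/\alpha$, $0<i^*<n$ and $N=n+i^*$. Let $Z$ take finitely many values in $(0,n]$. Let $V$ be bounded on $[0,N)$ and constant on $[n,N)$, and let $W$ be bounded on $[0,i^*)$. Suppose that*

$$\psi(k)=W(k)-\beta\,\mathbb E V(k+Z),\qquad 0\le k<i^*,$$

*is nondecreasing and right-continuous. Put $g=\alpha\eta V(n)+1-\psi(0)$. Choose $F$ with $\alpha\eta F\ge1+\sup\psi-\psi(0)$, and put $V(N)=V(n)+F$.*

*Then there is a random variable $S\in[n,N]$, with $P(S=N)>0$, having the following property. If $D$ equals $Z$ with probability $1-\eta$ and $S$ with probability $\eta$, then*

$$-g+\alpha\,\mathbb E V(\min(k+D,N))\tag{2.3}$$

*equals $W(k)$ for $k<i^*$, and is at least $\alpha\eta F-1+\psi(0)+\beta\inf V$ for $k\ge i^*$.*

**Proof:** Define

$$P(S\ge N-k)=\frac{1+\psi(k)-\psi(0)}{\alpha\eta F},\qquad 0\le k<i^*,\tag{2.4}$$

and put the remaining mass at $n$. Every shock leads to a state in $[n,N]$. For $k<i^*$, expression (2.3) therefore equals

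$$-g+\beta\,\mathbb E V(k+Z)+\alpha\eta\,[V(n)+F\,P(S\ge N-k)]=W(k).$$

For $k\ge i^*$ every shock causes a failure, which gives the bound. Q.E.D.

Whenever we use this lemma, we define $W(k)$ for $k\ge i^*$ by (2.3), so that (2.1) holds. We take $F$ so large that

$$W(k)\ge V(n)+1\qquad(k\ge i^*).\tag{2.5}$$

The *excess* of an action with target $k$ at state $i$ is

$$e=\text{cost}+W(k)-V(i).$$

**Proposition.** *Let $D$ be a mixture as in Lemma 2.2. Suppose that (2.1) holds, with $V$ constant on $[n,N)$ and $V(N)=V(n)+F$. Suppose that at every state one or more actions are declared regular, and that replacement is the only regular action from $n$ on. For some $\varepsilon>0$, let the regular actions have $|e|\le\varepsilon$ and all others have $e\ge2\varepsilon/(1-\beta)$.*

*For a rule that uses only regular actions, let $H(i)$ be its expected total excess from $i$, discounted by $\beta$, when all damage is wear. Then $V+H$ and $g+\alpha\eta H(n)$ solve the evaluation equations of the rule. The test quantity of an action with excess $e$ and target $k$ is*

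$$V(i)+e+\beta\,\mathbb E H(\min(k+Z,N)).\tag{2.6}$$

*At each state it is strictly smaller for the regular actions than for the others.*

**Proof:** The function $H$ is constant on $[n,N]$. Hence, for every $k$,

$$\alpha\,\mathbb E H(\min(k+D,N))=\beta\,\mathbb E H(\min(k+Z,N))+\alpha\eta H(n).$$

Adding this to (2.1) gives (2.6). For the action of the rule, (2.6) equals $V(i)+H(i)$, which verifies the evaluation equations.

Finally, $|H|\le\varepsilon/(1-\beta)$. The last two terms of (2.6) therefore add up to at most $\varepsilon/(1-\beta)$ for a regular action, and to at least $(2-\beta)\varepsilon/(1-\beta)$ for any other. Q.E.D.

The repair targets must be monotone in the state, while the transitions of $\mathcal M$ are arbitrary. Waiting reconciles the two. If wear is close to a constant $d$, the place where the system next crosses the control limit is governed by the target modulo $d$. A monotone sequence of targets can have any residues.

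**Proof of Theorem 2.1.**

*Step 1: one source of randomness.* Choose $0<\beta<\alpha$ with $\beta^L\ge\gamma$. Multiply all transition probabilities of $\mathcal M$ by $\gamma/\beta^L$, and send the remaining mass to a new absorbing state with one free action. With discount factor $\beta^L$, all costs $J_\pi(s)$ are unchanged. Add an initial action $a_0$ that belongs to no state and has transition law $\mu$. There are now $m+2$ actions, which we order arbitrarily.

For each action, cut $[0,1)$ into intervals whose lengths are its transition probabilities. The common refinement of these partitions has $M\le(m+2)^2$ intervals. Let $\xi\in\{0,\ldots,M-1\}$ be the index of the one containing a uniform random point. The successor of any action $a$ can then be written as $s(a,\xi)$.

A *move* is a triple $(a,x,a')$, where $0\le x<M$ and $a'$ is an action of the state $s(a,x)$. There are $E\le(m+2)^4$ moves, so $L\ge2E+4$. Number them $j=1,\ldots,E$, in lexicographic order if $f$ is convex and in the opposite order if $f$ is concave.

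*Step 2: the targets.* Divide $[i^*,n)$ into consecutive *slots*. Each action has a *decision slot* of $M$ states and a *launching slot* of $LM$ states. Each move has a *waiting slot* of $LM$ states.

For convex $f$, the order from the bottom is: decision slots by increasing $a$, waiting slots by decreasing $j$, launching slots by increasing $a$. For concave $f$ it is: launching slots by decreasing $a$, waiting slots by increasing $j$, decision slots by increasing $a$.

This fixes $n-i^*$. Put

$$d=n-i^*+LM,\qquad Z=d+\xi .$$

Choose $i^*$ so that the launching slot of $a_0$ begins at $Ld$, and put $N=n+i^*$. Then $d=O(m^{10})$ and $N=O(Ld)=O(m^{14})$.

To *send* the system to a level $y\in[i^*,n]$ with *delay* $\tau$, where $1\le\tau<L$, means to repair it to $y-\tau d$. This target lies in $(0,i^*)$. Under wear alone, the system is then below $i^*$ at the next $\tau-1$ inspections. At the $\tau$-th it is at $y$ plus a sum of $\tau$ copies of $\xi$, and this sum is less than $LM$. Sending to a slot means sending to its first state.

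The regular actions are the following.

- Below $i^*$, do nothing. From $n$ on, replace.
- State number $x$ of the decision slot of $a$, counting from $0$, *represents* $s(a,x)$. It has one regular action for each move $j=(a,x,a')$: send the system to the waiting slot of $j$ with delay $L-2-j$.
- From the waiting slot of $j=(a,x,a')$, send it to the launching slot of $a'$ with delay $1+j$.
- From the launching slot of $a'$, send it to the decision slot of $a'$ with delay $1$.

The three delays add up to $L$, and the last stage involves a single copy of $\xi$. Under wear alone, the choice of $a'$ thus leads in exactly $L$ periods to a state representing $s(a',\xi)$. A new system reaches the decision slot of $a_0$ in the same way after $L+1$ periods.

Let $T_i$ be the set of regular targets at $i\in[i^*,n)$. Since $n-i^*<d$, a longer delay always means a lower target. The delays in the decision slots are distinct and at least $E+2$. Those of the waiting slots are $2,\ldots,E+1$. The targets of the launching slots all have delay $1$ and increase with $a'$. With the chosen order of the slots, the sets $T_i$ therefore satisfy the hypothesis of Lemma 2.1. Moreover, each target of a decision state belongs to only one move.

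*Step 3: the costs and the damage law.* Take $w_0$ from Lemma 2.1, and let $v_0(i)=\min_{k<i^*}[f(i-k)+w_0(k)]$. Choose $0<\delta\le1$ so that every $k\notin T_i$ misses this minimum by at least $\delta$. Put $\varepsilon=\delta(1-\beta)/3$. Obtain $w$ from $w_0$ by adding $\varepsilon\kappa_{a'}$ at the target that the decision state uses for the move $(a,x,a')$.

Let $B\ge1$ be a bound on $|w|$, on $|v_0|$, and on $|f|$ over $[1,N]$. Put

$$K=4B,\qquad b=\frac{12B}{1-\beta},\qquad 
v(i)=\begin{cases}w(i),& i<i^*,\\ K+v_0(i),& i^*\le i<n,\\ 0,& n\le i<N,\end{cases}$$

$$V(i)=b\min(i,n-\tfrac12)+v(i),\qquad W(k)=bk+w(k)\ \ (k<i^*),\qquad R=V(n)-W(0).$$

Then $R>0$, and $c$ is positive and increasing on $[1,N]$. Since $|v|\le5B$,

$$\psi(k+1)-\psi(k)\ge b-2B-\beta(b+10B)\ge0 .$$

Lemma 2.2 now supplies $F$ and the damage law. The excesses are as follows.

- Replacement has excess $0$ from $n$ on. Below $n$ it has excess $V(n)-V(i)\ge b/2-5B\ge1$.
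- An action with target $k\ge i^*$ has excess at least $1$, by (2.5).
- Below $i^*$, doing nothing has excess $0$, and a repair has excess $K+f(i-k)+w(k)-w(i)\ge1$.
- On $[n,N)$, a repair to $k<i^*$ has excess at least $K+b/2-2B\ge1$.
- On $[i^*,n)$, a repair to $k<i^*$ has excess $f(i-k)+w(k)-v_0(i)$.

So the regular action that chooses $a'$ has excess $\varepsilon\kappa_{a'}$, all other regular actions have excess $0$, and every remaining action has excess at least $\delta$. The Proposition applies.

*Step 4: conclusion.* Let $\hat\pi$ use regular actions and choose $\pi(s)$ wherever $s$ is represented. This gives (i). By Step 2, $H(i)=\varepsilon J_\pi(s)$ if $i$ represents $s$. The test quantity of the action $a'$ at such a state is

$$V(i)+\varepsilon\Big[\kappa_{a'}+\gamma\sum_{s'}p(s'\mid a')J_\pi(s')\Big].$$

The bracket is the test quantity of $\mathcal M$, and only regular actions can be minimal. This proves (iv).

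If $\pi$ is optimal, it follows that $V+H$ solves the optimality equations, and the minimizing actions are those listed in (ii). Finally, $H(0)=H(n)=\varepsilon\beta^{L+1}J_\pi$, so (iii) follows from the Proposition. Q.E.D.

**Corollary 2.1.** *Consider systems satisfying Conditions 2.1 and 2.2 with $f(x)=x^2$.*

*(a) Fix a rational $\alpha\in(0,1]$. Given rational costs and a list of the probabilities $P(D=j)$, $0\le j\le N$, deciding whether the minimal cost of a new system is at most a given rational is P-complete under NC reductions.*

*(b) There is $\zeta>0$ such that, for infinitely many $N$, Howard's algorithm for the average cost has a run of at least $2^{N^\zeta}$ iterations. Every rule in the run has the optimal control limit.*

**Proof:** (a) Linear programming puts the problem in P. For hardness we start from the monotone circuit value problem [5] and form an MDP as in [11]. An OR gate chooses one of its two inputs, and an AND gate moves to one of them at random. Input gates are absorbing. The cost is $1$ at false inputs and $0$ elsewhere. For any $\gamma$, the minimal cost from the output gate is zero exactly when the circuit is true.

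Apply Theorem 2.1 with $\beta=\alpha/2$ and $\gamma=\beta^L$. The construction has a bounded number of stages, each consisting of sorting, minima, and sums, products and quotients of polynomially many rationals. It is therefore in NC.

(b) By [7], which builds on [4], there are discounted MDPs with $m$ actions on which Howard's algorithm takes $2^{m^{\Omega(1)}}$ iterations. Apply Theorem 2.1(iv) with $\alpha=1$ and uniform $\mu$. Q.E.D.

### The Condition of Douer and Yechiali

Theorem 2.1 of [3] also assumes that $c_{jk}-c_{ik}\le r_j-r_i$ for $k<i<j<N$. Our systems have no operating cost and violate this sufficient condition. However, *Theorem 2.1 above remains true under all the hypotheses of that theorem, if a linear operating cost and a surcharge depending only on the target are allowed.*

Let $\sigma$ be the largest increment of $c$ on $[1,N]$. Put $r_k=\sigma k$ and $C=\sigma N$. Define $u=0$ on $[i^*,N]$ and, by backward recursion,

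$$u(k)=\sigma k-C+\beta\,\mathbb E u(k+Z)\le \sigma k-C,\qquad k<i^*.$$

Surcharge each repair or replacement by $-u(k)$ if its target $k$ is below $i^*$, and by $C$ otherwise. Then $c_{jk}-c_{ik}\le r_j-r_i$ and $c_{ik}+r_k\ge C\ge r_i$, and the other conditions of [3] continue to hold.

Now replace $V$ by $V+u$ and $g$ by $g+C$. In (2.1), $W(k)$ changes by $u(k)$ for $k<i^*$ and by $\sigma k-C$ otherwise. Regular actions keep their excess. The only excesses that can fall are those of actions with target at least $i^*$, and they fall by at most $C$. A larger $F$ makes up for this, and Step 4 applies unchanged.

### The Role of the Set-Up Cost

One expects a higher price for a new system to encourage deeper repairs. The next theorem shows that this is true for convex costs without a set-up cost, and can fail badly with one. Part (a) is a lattice argument of the kind introduced by Topkis [18].

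**Theorem 2.2.** *Let $R$ increase while all other data stay fixed.*

*(a) Suppose that $r_k$ is nondecreasing, the rows of $(p_{kj})$ are stochastically nondecreasing, $F\ge0$, and $c$ is convex and nondecreasing on $\{0,\ldots,N\}$ with $c(0)=0$. Then optimal rules can be chosen so that the replacement region never grows and the target at a state outside it never rises. The rule thus changes at most $N(N+1)/2$ times.*

*(b) Let $f$ be as in Theorem 2.1 and $\alpha=1$. There is $\zeta>0$ such that, for infinitely many $N$, some system satisfying Conditions 2.1 and 2.2 has a state whose optimal target alternates between two values at least $2^{N^\zeta}$ times.*

**Proof:** (a) Subtract $R+W(0)$ from $V$ and $W$, and call the results $U$ and $\Omega$. Then $\Omega(0)=-R$ and $U(N)=F$. For some constant $t$, and for $i,k<N$,

$$\Omega(k)=r_k-t+\alpha\sum_jp_{kj}U(j),\qquad U(i)=\min\{0,G(i)\},\qquad G(i)=\min_{k\le i}[c(i-k)+\Omega(k)].$$

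For each $t$ these equations define a contraction in $\Omega$, whose fixed point decreases with $t$. Hence $t$ increases with $R$.

Take $t<t'$, and mark the quantities belonging to $t'$ by primes. We claim that $\Omega$, $\Omega'$ and $\Omega'-\Omega$ are nondecreasing, and that $\Omega'\le\Omega$. It suffices to show that one successive approximation preserves these properties.

Clearly $G$ and $G'$ are nondecreasing, and $G'\le G$. Let $k$ attain $G(i)$ and let $k'$ attain $G'(i+1)$. Then

$$G'(i)+G(i+1)\le G'(i+1)+G(i).$$

Indeed, if $k'\ge k$, use the targets $k$ and $k'$ on the left, together with the monotonicity of $\Omega'-\Omega$. If $k'<k$, use $k'$ and $k$, together with the convexity of $c$. Thus $G'-G$ is nondecreasing.

For $y\le0$, the expression $\min\{0,x+y\}-\min\{0,x\}$ is nonpositive and nondecreasing in both $x$ and $y$. Hence $U'-U$ is nonpositive and nondecreasing on $\{0,\ldots,N\}$. The functions $U$ and $U'$ are nondecreasing as well. Stochastic monotonicity completes the step.

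Now replace when $G(i)>0$, and otherwise use the smallest target attaining $G(i)$. By the claim this rule changes as stated, at most $i+1$ times at state $i$.

(b) Let $\gamma=\frac12$ and $A_j=8^{-j}/4$. Take an MDP with states $X_0,\ldots,X_{q+1}$ and $Y_0,\ldots,Y_q$, starting at $X_{q+1}$. The state $Y_0$ is absorbing with cost $\frac18$ per period. For $j\ge1$, the state $X_j$ has two actions of cost $A_j$, leading to $X_{j-1}$ and to $Y_{j-1}$. The state $Y_j$ moves at no cost to one of these two with equal probabilities.

Suppose that $X_0$ is assigned a terminal value $\lambda\in[0,\frac12]$. Let $J(\lambda)\in[0,1]$ be the minimal cost, and let $A_jz_j$ be the value of $X_j$ minus that of $Y_j$. Then

$$z_0=4\lambda-1,\qquad z_j=1-2|z_{j-1}|.$$

So $z_q$ changes sign $2^q$ times as $\lambda$ increases, and the optimal action at $X_{q+1}$ changes with it.

Give $X_0$ a single free action leading to itself, and apply the construction of Theorem 2.1 with one change. From the waiting slots of the moves that choose this action, send the system to level $n$, with the same delay as before. The targets remain monotone. A visit to $X_0$ is now followed by a replacement $L-1$ periods later.

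Add $\theta$ to $R$, where $|\theta|\le\varepsilon$. The Proposition still applies. The terminal value is given by $\varepsilon\lambda=\beta^{L-1}H(n)$. For a policy that is optimal at $\lambda$, we have $H(n)=\theta+\varepsilon\beta^{L+1}J(\lambda)$. Thus any $\lambda\in[0,\frac12]$ is realized by

$$\theta=\varepsilon\,[\beta^{1-L}\lambda-\beta^{L+1}J(\lambda)].$$

Since $\beta^L\ge\frac12$ and $J$ has slope at most one, this $\theta$ lies in $[-\varepsilon,\varepsilon]$ and increases strictly with $\lambda$. Finally, $N=O(q^{14})$. Q.E.D.

## 3. CONTINUOUS STATE-SPACE

### The Model

The state is now a real number in $[0,N]$, and $N$ again denotes failure. Conditions 2.1 and 2.2 remain in force, with

$$c(x)=K+bx+x^2 .$$

A rule is called optimal if no policy has a smaller cost for a new system.

### Conditions

**Condition 3.1.** The law of $D$ consists of finitely many atoms and a piecewise linear density with finitely many pieces. The numbers describing it, and $N,K,b,R,F$, are rational.

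A control limit rule is *piecewise linear* if it is described by finitely many intervals with rational end points, single points included. On each interval it does nothing, replaces, or repairs to a target that is a rational affine function of the state.

### Undecidability of Optimality

**Theorem 3.1.** *Fix a rational $\alpha\in(0,1]$. There is no algorithm which, given a system satisfying Conditions 2.1, 2.2 and 3.1 with $f(x)=x^2$, and a piecewise linear control limit rule, decides whether the rule is optimal. Nor is there one that decides whether the minimal cost of a new system is less than a given rational.*

We use the undecidability of the emptiness problem for probabilistic automata (Paz [12]; see also [9]). An instance consists of rational stochastic matrices $P_0,\ldots,P_{p-1}$ on $\{1,\ldots,Q\}$, a set of accepting states, and a rational $\lambda\in[0,1]$. The question is whether some finite word leads from state $1$ to an accepting state with probability greater than $\lambda$. Put $h(q)=\lambda-1$ for accepting $q$, and $h(q)=\lambda$ otherwise. The question is then whether

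$$\operatorname{val}(a_1\cdots a_l)=(P_{a_1}\cdots P_{a_l}h)(1)$$

is negative for some word.

In the system below, one repair writes a word into the digits of the damage level. The following repairs run the automaton on it. The controller observes the run and could alter the unread digits, so we must also show that this never pays.

**Proof of Theorem 3.1.**

*Step 1: words as numbers.* Put $\Gamma=2p+1$ and $\rho=1/(4\Gamma)$. The intervals $[2j,2j+1]$, for integer $j$, are called *cells*. Their union is $\mathcal G$.

A number $u=u_0\in[0,\Gamma]$ is read as follows. If $u_l$ is within $2\rho$ of $[2a,2a+1]$ with $0\le a<p$, read the letter $a$ and put

$$u_{l+1}=\Gamma(u_l-2a)\in[-\tfrac12,\Gamma+\tfrac12].$$

If $u_l$ is within $2\rho$ of $[2p,2p+1]$, stop, and say that $u$ *spells* the word read so far. In the remaining case the reading fails, and $\operatorname{dist}(u_l,\mathcal G)>2\rho$.

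Running the recursion backwards shows that every word is spelled by a rational $u$ all of whose iterates lie in $\mathcal G$. The iterates of $u=0$ also lie in $\mathcal G$, and it spells no word.

*Step 2: the targets.* Number the $E=pQ^2$ triples $(q,a,q')$ lexicographically by $j=1,\ldots,E$. Put

$$\nu_j=2\Gamma(E+1+j)\quad(1\le j\le E+2),\qquad \tau_j=E+1-j\quad(0\le j\le E),$$

$$\omega=(E+2)\nu_{E+2}+\Gamma+7,\qquad d=(Q+2)\omega,\qquad \ell_q=(E+2)d+q\omega,$$

$$i^*=\ell_0-1,\qquad n=\ell_{Q+1},\qquad N=n+i^* .$$

The numbers $\nu_j,\omega,d,\ell_q$ are even, and the sum of any two of the $\nu_j$ exceeds the largest. Wear will be $Z=d+\xi$, where $\xi\in\{0,\nu_1,\ldots,\nu_{E+2}\}$.

For $j=(q,a,q')$, the cell beginning at $s_j=\ell_q+\nu_j+2a$ is called *active*. These cells are ordered by $j$. The cell beginning at $\ell_q+\nu_{E+1}+2p$ is the *terminal* cell of $q$. Let $I=\ell_1-\tau_0d+[0,\Gamma]$. Define $T$ on $[i^*,N]$ as follows.

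- On $[i^*,\ell_0)$ put $T=\min I$, and put $T(\ell_0)=\max I$.
- Within $2\rho$ of the active cell $j=(q,a,q')$, put $T(x)=\ell_{q'}-\tau_jd+\Gamma(x-s_j)$.
- Within $2\rho$ of any other cell beginning at or after $\ell_0+2$, put $T=n-\tau_jd$. Here $j$ is the last active cell below it, and $j=0$ if there is none.
- Elsewhere on $[\ell_0,N]$, interpolate linearly.

Since the $\tau_j$ decrease, $T$ is nondecreasing. Its values lie in $(0,i^*)$. Let $\Lambda\ge1$ be a rational Lipschitz constant of $T$ on $[\ell_0,N]$. Choose a rational $0<\beta<\alpha$ with $\beta\le(2\Lambda)^{-2}$, and put $\varepsilon=\rho^2/(3\Lambda)$.

Let $\chi(\tau)=\tau\beta^\tau2^{1-\tau}$. For a sufficiently small rational $\theta>0$, put

$$P(\xi=0)=\tfrac12,\qquad P(\xi=\nu_j)=\frac{\theta P_a(q,q')}{\chi(\tau_j)}\ \ \text{ for } j=(q,a,q'),\qquad P(\xi=\nu_{E+1})=\theta .$$

Give the remaining mass to $\nu_{E+2}$. A sum of copies of $\xi$ equals $\nu_j$ only if exactly one of them is nonzero. Hence

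$$\beta^\tau P(\xi_1+\cdots+\xi_\tau=\nu_j)=\chi(\tau)\,P(\xi=\nu_j).\tag{3.1}$$

*Step 3: the costs and the damage law.* Put

$$\Phi(x)=\int_{i^*}^xT,\qquad \Phi^*(y)=\max_{i^*\le x\le N}[xy-\Phi(x)],\qquad \Delta(x,y)=2[\Phi(x)+\Phi^*(y)-xy]\ge0 .$$

The *deviation* of a repair from $x$ to $y$ is $|y-T(x)|$, except at $x=\ell_0$, where it is $\operatorname{dist}(y,I)$. Since $\Phi$ is convex, $\Delta$ vanishes when the deviation does. For $x=\ell_0$, and for $\ell_0+1\le x\le N-1$,

$$\Delta(x,y)\ge\min(\text{deviation},1)^2/\Lambda .\tag{3.2}$$

To see this, let $s=\min(\text{deviation},1)/\Lambda$. Evaluate the expression defining $\Phi^*(y)$ at $x+s$ or $x-s$, according to the direction of the deviation. This gives $\Delta/2\ge s\cdot\text{deviation}-\Lambda s^2/2$.

Let $\bar h$ be continuous and piecewise linear, with $|\bar h|\le1$, equal to $h(q)$ within $3\rho$ of the terminal cell of $q$ and to $0$ within $3\rho$ of every other cell. Obtain its remaining values by linear interpolation. On $[\ell_0,N]$ put

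$$\kappa(x)=\operatorname{dist}(x,\mathcal G)+\varepsilon\bar h(x).$$

Put $w(y)=2\Phi^*(y)-y^2$ on $[0,i^*]$, and

$$v(x)=\begin{cases}w(x),& x<i^*,\\ K+x^2-2\Phi(x)-\kappa(x),& i^*\le x<n-3,\\ 0,& n-3\le x<N.\end{cases}$$

Here $\kappa$ is extended linearly to $[i^*,\ell_0]$, with $\kappa(i^*)$ chosen to make $v$ continuous at $i^*$. Take $K\ge1+2\max|w|$ so large that $\kappa(i^*)\ge0$ and the only jump of $v$, at $n-3$, is downward. Put

$$V(x)=b\min(x,n-2)+v(x),\qquad W(y)=by+w(y)\ \ (y<i^*),\qquad R=V(n)-W(0).$$

Take $b\ge1+\sup|v|$ so large that $(1-\beta)b\ge\sup|w'|+\sup|v'|$. The function $\psi$ of Lemma 2.2 is then right-continuous and piecewise quadratic, with nonnegative derivative and only upward jumps. The lemma supplies $F$ and the damage law. All constants can be computed as rationals, and by (2.4) Condition 3.1 holds.

Call an action *proper* if it does nothing at $x<i^*$, repairs to some $y<i^*$ at $i^*\le x<n-3$, or replaces at $x\ge n-3$. Substitution gives the excesses of the proper actions.

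- Doing nothing has excess $0$.
- A repair has excess $\Delta(x,y)+\kappa(x)$.
- A replacement has nonnegative excess, which is $0$ from $n-2$ on.

Every improper action has excess at least $1$. This follows from (2.5) for targets at least $i^*$, from the choice of $K$ for the other improper repairs, and from the choice of $b$ for replacements. In particular, all excesses are at least $-\varepsilon$.

Let $g_0=V(0)+g/(1-\alpha)$ if $\alpha<1$, and $g_0=g$ if $\alpha=1$. Telescoping by means of (2.3) shows that the cost of any policy for a new system is $g_0$ plus its expected discounted, or average, excess.

Divide time into *rounds*, each ending with a replacement or a shock. A shock occurs with probability $\eta$ in each period, and $\alpha(1-\eta)=\beta$. So the expected $\alpha$-discounted excess of a round equals the expected $\beta$-discounted excess under wear alone, up to and including the first replacement.

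*Step 4: the intended rules.* For $u\in[0,\Gamma]$, let $\mathcal R_u$ be the rule that acts properly and repairs from $x$ to $T(x)$, except that it repairs from $\ell_0$ to $\min I+u$. It is a control limit rule, and it is piecewise linear when $u$ is rational. We follow it from a new system under wear alone.

With probability $2^{-E-2}$ the system first crosses the limit exactly at $\ell_0$, at time $E+2$. Otherwise it lands in a cell that is neither active nor terminal. From every such cell, and from every terminal cell, it is repaired so as to cross next at a level of at least $n$, where it is replaced.

From $\ell_0$ it next crosses the limit, $\tau_0$ periods later, at $\ell_1+u_0+s$, where $s$ is the sum of the intervening copies of $\xi$. In general, suppose that it crosses at $\ell_q+u_l+s$. The number $s$ is a multiple of $2\Gamma$. Unless the reading of $u_l$ fails, the state is within $2\rho$ of a cell, and there are three cases.

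- If $u_l$ gives the letter $a$ and $s=\nu_j$ with $j=(q,a,q')$, the cell is the active cell $j$. The next crossing comes $\tau_j$ periods later, at $\ell_{q'}+u_{l+1}+s'$ for a new sum $s'$.
- If the reading stops at $u_l$ and $s=\nu_{E+1}$, the cell is the terminal cell of $q$.
- Otherwise the cell is neither active nor terminal.

By the choice of $\omega$ and $d$, all states on this path, up to and including a failed reading, are at distance at least $1$ from $i^*$ and from $n-3$.

Define the *payoff* of the path to be $\beta^t\varepsilon h(q)$ if it comes within $2\rho$ of the terminal cell of $q$ at time $t$, before any failed reading. Otherwise the payoff is $0$. Let $Y(u)$ be its expectation. If $u$ spells no word, then $Y(u)=0$. If $u$ spells $a_1\cdots a_l$, multiply the factors (3.1) along the path. The terms $\chi(\tau_j)$ with $j\ge1$ cancel, and

$$Y(u)=(\beta/2)^{E+2}\,\chi(\tau_0)\,\theta^{\,l+1}\,\varepsilon\,\operatorname{val}(a_1\cdots a_l).\tag{3.3}$$

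If all iterates of $u$ lie in $\mathcal G$, the payoff is the whole discounted excess of the path. Hence $\mathcal R_0$ has cost exactly $g_0$. If some word has negative value, then some $\mathcal R_u$ has cost less than $g_0$.

*Step 5: no other policy does better.* Suppose that no word has negative value, so that $Y\ge0$. Take any policy and a round that begins with a new system. Let $x_t$ be its path under wear alone.

If the policy acts properly up to time $E+2$ inclusive and is then at $\ell_0$, let $\min I+u$ be the point of $I$ nearest to its target. Otherwise let $u=0$. The number $u$ is independent of the later wear. Let $z_t$ be the path of $\mathcal R_u$ under the same wear. We show that the discounted excess of the path $x$ is always at least the payoff of the path $z$.

Let $t_0$ be the first time in the round at which one of the following happens:

(a) $|x_t-z_t|>\rho$;

(b) $z_t\ge i^*$ and $\operatorname{dist}(z_t,\mathcal G)>2\rho$;

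(c) the policy acts improperly.

Before $t_0$ the two paths take the same kind of action, and $\bar h(x_t)=\bar h(z_t)$. Let $\delta_t$ be the deviation of the policy at time $t$, taken to be $0$ if it does not repair. By (3.2), its excess at a time $t<t_0$ is at least

$$\varepsilon\bar h(z_t)+\min(\delta_t,1)^2/\Lambda .$$

This proves the assertion if there is no such time $t_0$.

Suppose that (a) holds at $t_0$. For $t<t_0$ we have $|x_{t+1}-z_{t+1}|\le\Lambda|x_t-z_t|+\delta_t$. Hence

$$\sum_{t<t_0}\Lambda^{t_0-1-t}\delta_t>\rho,$$

and so $\delta_t\ge\rho(2\Lambda)^{-(t_0-t)}$ for some $t<t_0$. Since $\beta\le(2\Lambda)^{-2}$, this deviation has contributed at least $\beta^{t_0}\rho^2/\Lambda$ to the discounted excess.

If (c) holds at $t_0$, the excess at that time is at least $1$. If only (b) holds, then $\operatorname{dist}(x_{t_0},\mathcal G)\ge\rho$, and the excess is at least $\rho-\varepsilon$. In every case the discounted excess of the path is at least

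$$\sum_{t<t_0}\beta^t\varepsilon\bar h(z_t)+\beta^{t_0}\Big(\frac{\rho^2}{\Lambda}-\frac{\varepsilon}{1-\beta}\Big)\ \ge\ \sum_{t<t_0}\beta^t\varepsilon\bar h(z_t)+\beta^{t_0}\varepsilon .$$

The right side is at least the payoff of $z$. Taking expectations, the round has nonnegative expected excess.

A round that follows a shock begins at a state of at least $n$. Either the policy replaces at once, with excess $0$, or it acts improperly. In the second case the expected excess of the round is at least $1-\varepsilon/(1-\beta)>0$.

Thus every round has nonnegative expected excess, given the past. Excesses are bounded, and the length of a round is dominated by a geometric variable. Summing over rounds, the total discounted excess and the average excess are nonnegative in expectation. No policy costs less than $g_0$.

We conclude that $\mathcal R_0$ is optimal if and only if no word has negative value, and that otherwise the minimal cost is less than the rational number $g_0$. An algorithm for either question would decide the emptiness problem. Q.E.D.

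**Remarks.**

1. When $\mathcal R_0$ is not optimal, it is beaten by a rule with the same control limit that differs from it at one state. Theorem 3.1 therefore remains true if only control limit rules are admitted as competitors.

2. Some curvature is needed in Theorem 2.1. Suppose that $f\equiv0$ and that a control limit rule is optimal. No repair target $k$ can lie at or above the limit, since going directly to where the rule goes from $k$ would be cheaper. Every target then minimizes $W(k)-bk$ below the limit, so a single target serves all repairs.

3. The damage laws are specially constructed, and the differences in cost that carry the simulation are small. We claim nothing about the hardness of approximation. In Theorem 3.1 the shock probability may be close to one, and the atoms of the damage law violate the density condition of [3, Section 3]. We do not know whether the theorem holds for laws with a continuous density.
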